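# Sharpest-Peak Mendelian Randomization under Short-Range Linkage Disequilibrium: Invalid Neighbors Set the Minimax Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Mendelian randomization (MR), the causal effect can be identified from the instruments whose estimates are least uncertain. Under linkage disequilibrium (LD), however, a valid variant inherits uncertainty from its neighbors. We determine the cost in a Gaussian two-sample summary-data model with $p$ variants. Invalid effects are independent Gaussians with a fixed variance and arbitrary means, and no separation or plurality condition is imposed. The LD matrix is known, well conditioned and short-range. Under mild conditions on instrument strength, the exponent of $p$ in the optimal error is governed by the variance that valid variants retain after regression on the *invalid variants only*. We construct an estimator that comes arbitrarily close to this exponent without knowing which variants are invalid, and prove a matching lower bound. For autoregressive LD, the minimax exponent is a staircase in the valid proportion, with jumps at $1/2,2/3,3/4,\dots$. An example shows that the short-range assumption cannot be dropped.

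**Keywords:** Instrumental variable; Linkage disequilibrium; Mendelian randomization; Minimax rate; Pleiotropy.

## 1 Introduction

Mendelian randomization uses single nucleotide polymorphisms (SNPs) as instrumental variables (IVs) for the effect of an exposure on an outcome. Its main difficulty is pleiotropy: a SNP may reach the outcome by another route and is then invalid. Xu and Li (2024) proposed to recognize invalid IVs by their uncertainty. If invalid effects have a random component, the valid IVs form the sharpest peak among the ratio estimates, even when they do not form the highest one.

Their theory assumes independent errors across SNPs, and their data analyses use LD clumping. Yet LD interferes with the principle itself. The marginal association of a valid SNP includes the pleiotropic effects of its neighbors, so it is no longer sharp. Adjusting for all neighbors removes these effects, but inflates the noise against which sharpness is judged. We ask how accurately the sharpest peak can be located under LD, and which part of the LD is responsible for the loss.

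### 1.1 Model set-up

Consider $p$ standardized SNPs, listed in genomic order, with known correlation matrix $R$, and put $\Omega=R^{-1}$. Let $\gamma_D$ and $\gamma_Y$ be their joint effects on the exposure and the outcome. Two independent genome-wide association studies report marginal estimates with laws $N(R\gamma_D,\sigma_D^2R)$ and $N(R\gamma_Y,\sigma_Y^2R)$, as in Zhu and Stephens (2017). Multiplying both by $\Omega/\sigma_Y$ gives the equivalent *joint estimates*
$$X\sim N(\gamma,\lambda^2\Omega),\qquad Y\mid\pi\sim N(\theta,\Omega),\qquad \theta=\beta\gamma+\pi. \tag{1}$$
Here $X$ is independent of $(Y,\pi)$, $\gamma=\gamma_D/\sigma_Y$, $\lambda=\sigma_D/\sigma_Y>0$, and $\beta$ is the causal effect. The invalid effects follow the model of Xu and Li (2024):
$$\pi_j=0\ \text{ for } j\in\mathcal V,\qquad \pi_j\sim N(\mu_j,s^2)\ \text{ independently for } j\notin\mathcal V. \tag{2}$$
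The set $\mathcal V$, the means $\mu_j$ and the spread $s>0$ are unknown. We call every SNP in $\mathcal V$ valid, including those with $\gamma_j=0$. The means are unrestricted. They may be close to zero, arbitrarily large, or proportional to $\gamma_j$.

### 1.2 Existing results

One line of work incorporates LD into MR estimators. Burgess et al. (2016) use generalized least squares for valid IVs, and Cheng et al. (2020) add random pleiotropic effects with mean zero. Lin and Pan (2024) stress that validity must be modeled through joint effects, and rely on the plurality rule. The majority and plurality methods of Kang et al. (2016) and Guo et al. (2018) also allow correlated IVs. Guo (2023), Mei et al. (2026) and Burman et al. (2026) give inference under such rules without requiring correct selection. These results do not cover (2) with arbitrary means and a small valid proportion. Xu and Li (2024) allow a small valid proportion, but require independent errors and invalid means at least of order $\sqrt{\log p}$ standard errors.

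A second line recovers a null component from the empirical characteristic function (Jin and Cai, 2007; Cai and Jin, 2010; Kotekal and Gao, 2024; Wang et al., 2026). We borrow both its use of high frequencies and its method of matching Fourier transforms in lower bounds. Its minimax results concern independent observations. Polynomial rates are also familiar in deconvolution when signal and noise have Gaussian smoothness (Lacour, 2006). The form of our exponent at $R=I$ is therefore expected, and our contribution is its dependence on $R$ and $\mathcal V$.

Correlation is known to help in sparse detection (Hall and Jin, 2010), and Jin et al. (2014) screen small groups of correlated variables for variable selection. We also search over small groups. In our setting, however, the status of individual SNPs cannot in general be recovered.

### 1.3 Rationale and our findings

Clumping can destroy identification. Suppose that $R$ is block diagonal and that we keep the marginal estimates of one SNP $j$ per block. Suppose each block also has an invalid SNP $k$ with $R_{jk}\ne0$. Replacing $\beta$ by $\beta+c$ and $\mu_k$ by $\mu_k-c(R\gamma)_j/R_{jk}$ leaves the law of the retained data unchanged, even if all other SNPs are valid.

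To see what the full data offer, put $r=\theta-b\gamma$ and $v(b)=1+\lambda^2b^2$ for a trial value $b$ near $\beta$. Give SNP $j$ the weight $\cos(Ta^\top r)$, where $T$ is large and $a$ is a vector with $a_j=1$. There are three cases.

- If $j$ is invalid, the expected weight is at most $e^{-s^2T^2/2}$ in absolute value.
- If all SNPs in the support of $a$ are valid, the weight is close to one.
- If $j$ is valid but another SNP in the support is not, the weight is unreliable. This causes no bias in a weighted ratio estimator, because the weight multiplies $\pi_j=0$.

We can therefore add up the weights over all guesses about the neighbors of $j$. Estimating them without bias inflates the noise by $\exp\{v(b)T^2a^\top\Omega a/2\}$, so the best correct guess is the one that minimizes $a^\top\Omega a$.

For $j\in U\subseteq\{1,\dots,p\}$, define
$$\eta_j(U)=1-R_{j,U^c}(R_{U^c,U^c})^{-1}R_{U^c,j},$$
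with $\eta_j(U)=1$ if $U^c$ is empty. This is the residual variance of SNP $j$ after regression on the SNPs outside $U$. Block inversion gives $\eta_j(U)=\{(\Omega_{UU})^{-1}\}_{jj}$, and hence
$$1/\eta_j(U)=\min\{a^\top\Omega a:\ a_j=1,\ \operatorname{supp}(a)\subseteq U\}. \tag{3}$$
In particular, $\eta_j(U)$ increases with $U$. Balancing the bias $e^{-s^2T^2/2}$ against the noise $p^{-1/2}e^{v(\beta)T^2/(2\eta)}$ suggests the error $p^{-\alpha(\eta,\beta)}$, where
$$\alpha(\eta,\beta)=\frac{s^2\eta}{2\{1+\lambda^2\beta^2+s^2\eta\}}. \tag{4}$$

For well-conditioned short-range LD, we prove that this exponent can be approached arbitrarily closely when the valid SNPs with $\eta_j(\mathcal V)\ge\eta$ carry enough instrument strength (Theorem 1). A matching lower bound holds even if the analyst is told all but a small fraction of the invalid SNPs (Theorem 2). Together they give the minimax exponent as a function of the valid proportion, away from its jumps (Corollaries 1 and 2). Under diffuse LD, not knowing the invalid neighbors can make the exponent strictly smaller (Theorem 3).

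### 1.4 Notations and organization

Limits are taken as $p\to\infty$ with $s$ and $\lambda$ fixed. We write $e_j$ for a coordinate vector, $\|\cdot\|$ for the Euclidean or operator norm, and $i$ for the imaginary unit. Positive constants $c$ and $C$ may depend on fixed quantities, but not on $p$, $\gamma$, $\mu$ or $\mathcal V$. We fix $c_0\ge1$ and put $L=(\log p)^{c_0}$.

Section 2 describes the estimator and Section 3 states the main results. Section 4 evaluates the exponent for two LD structures, and Section 5 discusses limitations. All proofs are in the supplement at the end.

## 2 Neighborhood-weighted method for MR

We first specify the guesses. Fix an integer $M\ge3$. For each set $S$ with $j\in S\subseteq\{k:|k-j|\le M\}$, take the minimizer in (3) with $U=S$, and round its entries to the nearest multiples of $1/M$. Call the result $a^{j,S}$. Its $j$-th entry is one and its support lies in $S$. Let $\mathcal A_j(\eta)$ be the set of these vectors that satisfy $a^\top\Omega a\le1/\eta$. It has at most $4^M$ elements and depends only on $R$.

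Next we correct for sampling noise by a complex shift, in the manner of Stefanski (1989). For a trial value $b$ and $t\in\mathbb R^p$, put $Z=Y-bX$ and
$$E(t)=\exp\{it^\top Z+v(b)\,t^\top\Omega t/2\},\qquad \tilde X_j(t)=X_j+ib\lambda^2(\Omega t)_j,$$
$$A_j(t)=\tilde X_j(t)E(t),\qquad B_j(t)=\{\tilde X_j(t)^2-\lambda^2\Omega_{jj}\}E(t).$$
Given $\pi$, we have $Z\sim N(r,v(b)\Omega)$ and $\operatorname{Cov}(X,Z)=-b\lambda^2\Omega$. Differentiating the Gaussian characteristic function gives
$$\mathbb E[A_j(t)\mid\pi]=\gamma_je^{it^\top r},\qquad \mathbb E[B_j(t)\mid\pi]=\gamma_j^2e^{it^\top r}. \tag{5}$$

### 2.1 Proposed algorithm

The method has three steps. The first locates the sharpest peak roughly. With $T_0=(\log p)^{1/4}$, it maximizes
$$\widehat H(b)=\frac1p\sum_{j=1}^p\int_1^2\cos(wT_0Z_j)\exp\{v(b)\Omega_{jj}w^2T_0^2/2\}\,dw .$$

The second step forms a weighted version of the debiased inverse-variance weighted estimator of Ye et al. (2021). Let $\eta$ range over $\{1/M,2/M,\dots,1\}$, and let $u$ range over the multiples of $1/M$ in $(0,1/2)$. With $T=\{2u\eta\log p/v(b)\}^{1/2}$, define
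$$\widehat N(b,\eta,u)=\frac1p\sum_{j=1}^p\sum_{a\in\mathcal A_j(\eta)}\operatorname{Im}\{A_j(Ta+e_j)-A_j(Ta)\},$$
$$\widehat D(b,\eta,u)=\frac1p\sum_{j=1}^p\sum_{a\in\mathcal A_j(\eta)}\operatorname{Re}\int_0^1B_j(Ta+we_j)\,dw.$$
Put $W_j=\sum_{a\in\mathcal A_j(\eta)}\int_0^1\cos\{(Ta+we_j)^\top r\}\,dw$. By (5) and the identity $e^{ix}-1=ix\int_0^1e^{iwx}dw$,
$$\mathbb E[\widehat N\mid\pi]=\frac1p\sum_j\gamma_jr_jW_j,\qquad \mathbb E[\widehat D\mid\pi]=\frac1p\sum_j\gamma_j^2W_j. \tag{6}$$
Since $r_j=(\beta-b)\gamma_j$ on $\mathcal V$, the quantity $b+\widehat N/\widehat D$ estimates $\beta$. A denominator that is not too small shows that enough guesses are correct, and we use it to select $\eta$.

The third step selects $u$ by the interval form of Lepski's method (Goldenshluger and Nemirovski, 1997).

> **Algorithm 1. Neighborhood-weighted estimation.**
>
> **Input:** $X$, $Y$, $R$, $\lambda$, a range $[-C_\beta,C_\beta]$, and the parameters $M$ and $L$.
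>
> **Step 1.** Let $\tilde b$ maximize $\widehat H$ over the multiples of $L^{-5}$ in $[-C_\beta,C_\beta]$.
>
> **Step 2.** Let $\hat\eta$ be the largest grid value with $\min_u\widehat D(\tilde b,\eta,u)\ge L^{-2}/2$. If there is none, return $\tilde b$. Otherwise put $\hat\beta_u=\tilde b+\widehat N(\tilde b,\hat\eta,u)/\widehat D(\tilde b,\hat\eta,u)$.
>
> **Step 3.** Let $J_u$ be the closed interval with center $\hat\beta_u$ and radius $p^{u-1/2+1/M}$. Find the smallest $u$ for which $\bigcap_{u'\ge u}J_{u'}$ is nonempty, and return the midpoint $\hat\beta$ of this intersection.

**Remark 1.** The algorithm does not use $s$, $\mathcal V$ or $|\mathcal V|$, and it never classifies a SNP. The outcome data enter only through bounded trigonometric functions, which is why the means $\mu_j$ can be arbitrary.

## 3 Theoretical justifications for Algorithm 1

We use one condition on the LD matrix and one on the effects.

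**Condition 1 (LD structure).**

(a) The eigenvalues of $R$ lie in $[1/\Lambda,\Lambda]$ for a constant $\Lambda$.

(b) There is a function $\psi$, not depending on $p$, with $\psi(d)\to0$ as $d\to\infty$ and $\max_j\sum_{k:|k-j|>d}|R_{jk}|\le\psi(d)$.

Part (a) implies $1/\Lambda\le\eta_j(U)\le1$. Part (b) is what we mean by short-range LD. It covers blocks of bounded size, matrices of bounded bandwidth and autoregressive matrices. Adjacent SNPs may be strongly correlated.

**Condition 2 (Effect sizes).** It holds that $|\beta|\le C_\beta$ and $p^{-1}\sum_j\gamma_j^4\le L$.

Let $\Theta$ be the set of configurations $(\beta,\gamma,\mathcal V,\mu)$ satisfying Condition 2.

### 3.1 Conclusions under short-range LD

For $\eta_0\in[1/\Lambda,1]$, possibly depending on $p$, let $\Theta(\eta_0)$ consist of the configurations in $\Theta$ with
$$\frac1p\sum_{j\in\mathcal V:\ \eta_j(\mathcal V)\ge\eta_0}\gamma_j^2\ \ge\ L^{-2}. \tag{7}$$
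This allows the valid SNPs to be a small minority, and every SNP to be individually weak.

**Theorem 1 (Upper bound).** *Assume Condition 1. For every $\epsilon>0$ and every sufficiently large fixed $M$, the output of Algorithm 1 satisfies*
$$\sup_{\Theta(\eta_0)}\mathbb P\big(|\hat\beta-\beta|>p^{-\alpha(\eta_0,\beta)+\epsilon}\big)\to0 .$$

The algorithm does not know $\eta_0$, so the bound holds with the largest value allowed by (7). The next result gives the analyst a set $U$ that contains all valid SNPs and few invalid ones.

**Theorem 2 (Lower bound).** *Assume Condition 1(a), and fix $\epsilon\in(0,1)$ and $|\beta_0|\le C_\beta$. Let $U$ be any nonempty set, and put $\eta_0=\max_{j\in U}\eta_j(U)$ and $\Delta_p=p^{-\alpha(\eta_0,\beta_0)-\epsilon}$. Let $\Theta_U$ consist of the configurations in $\Theta$ such that $|\beta-\beta_0|\le2\Delta_p$, $\mathcal V\subseteq U$, and at least $|U|-\epsilon p$ valid SNPs have $\gamma_j^2\ge1/L$. Then*
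$$\inf_{\check\beta}\ \sup_{\Theta_U}\ \mathbb P\big(|\check\beta-\beta|\ge\Delta_p\big)\ge\tfrac12-o(1),$$
*where the infimum is over all estimators, including those that use $U$ and $s$.*

There is no conflict with the asymptotic normality in Xu and Li (2024), whose directional pleiotropy condition keeps the invalid means away from zero.

To combine the two bounds, fix $\nu\in(0,1)$. Let $\Theta_\nu$ consist of the configurations in $\Theta$ in which at least $\nu p$ valid SNPs have $\gamma_j^2\ge1/L$. Define the *LD profile*
$$\eta_R(\nu)=\min_{|U|\ge\nu p}\ \max_{j\in U}\ \eta_j(U),$$
which is nondecreasing in $\nu$. We call $\alpha^*$ the *minimax exponent* of a class if, for every $\epsilon>0$, some estimator has error at most $p^{-\alpha^*+\epsilon}$ with probability tending to one uniformly over the class, while none does so for $p^{-\alpha^*-\epsilon}$.

**Corollary 1 (Minimax exponent).** *Assume Condition 1. Suppose that $\eta_R$ converges pointwise to a function $\eta_\infty$ that is continuous at $\nu$. Then the minimax exponent of $\Theta_\nu$ is*
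$$\alpha(\eta_\infty(\nu),C_\beta)=\frac{s^2\eta_\infty(\nu)}{2\{1+\lambda^2C_\beta^2+s^2\eta_\infty(\nu)\}}.$$

By Helly's selection theorem, the profiles always converge along a subsequence, and the limit has at most countably many jumps. Without LD, $\eta_R\equiv1$ and the valid proportion does not affect the exponent. With LD it can, because a large valid set must contain SNPs that are far from the invalid ones.

**Remark 2.** The bound in Theorem 1 is uniform in $\mu$. By conditioning, it holds for random means with any joint law, provided they are independent of the sampling errors and of the $N(0,s^2)$ components. This covers unequal variances $s_j^2\ge s^2$.

**Remark 3.** Suppose a lower bound $s_0\le s$ is known. By (S2) below, the intervals
$$\hat\beta_u\pm p^{1/(2M)}\max\{p^{u-1/2},\,p^{-us_0^2\hat\eta/v(\tilde b)}\}$$
cover $\beta$ for all $u$ simultaneously, with probability tending to one uniformly over $\Theta$. Here the whole range is reported if $\hat\eta$ does not exist. Coverage does not require any SNP to be valid.

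### 3.2 Further results under diffuse LD

Theorem 1 says that ignorance of the invalid neighbors costs nothing in the exponent. This can fail when a SNP is weakly correlated with many others.

**Theorem 3 (Condition 1(b) cannot be dropped).** *For every $s>0$, there are constants $\eta_0,\epsilon_0>0$ and block-diagonal matrices $R$ with the following properties. The blocks have size $O\{(\log p)^{3/2}\}$, Condition 1(a) holds with $\Lambda=9$, and*
$$\inf_{\check\beta}\ \sup_{\Theta(\eta_0)}\ \mathbb P\big(|\check\beta-\beta|\ge p^{-\alpha(\eta_0,\beta)+\epsilon_0}\big)\ge\tfrac12-o(1).$$

In the construction, small ambiguities about the status of many neighbors add up to an extra, nearly Gaussian, error.

## 4 Exponents for two LD structures

### 4.1 Correlated pairs

Suppose the SNPs form independent pairs with correlation $\rho$, where $0<|\rho|<1$. A set containing more than half of the SNPs contains a whole pair. Hence $\eta_R(\nu)=1-\rho^2$ for $\nu<1/2$, and $\eta_R(\nu)=1$ for $\nu>1/2$. With a valid proportion above one half, the minimax exponent is thus the same as for independent SNPs, however large the fixed $|\rho|$ is.

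This gain is lost if one keeps only the joint estimates of one SNP per pair. Those data are independent with noise factor $\omega^2=1/(1-\rho^2)$, and (S4) below bounds their exponent by $\alpha(1-\rho^2,C_\beta)$ for every $\nu<1$.

### 4.2 Autoregressive LD

**Corollary 2 (A staircase of exponents).** *Let $R_{jk}=\rho^{|j-k|}$ with $0<|\rho|<1$. Suppose that $(\ell-1)/\ell<\nu<\ell/(\ell+1)$ for an integer $\ell\ge1$. Then the minimax exponent of $\Theta_\nu$ is $\alpha(\eta^{(\ell)},C_\beta)$, where*
$$\eta^{(\ell)}=\frac{(1-\rho^{2\lfloor(\ell+1)/2\rfloor})(1-\rho^{2\lceil(\ell+1)/2\rceil})}{1-\rho^{2(\ell+1)}}.$$

The first value, $\eta^{(1)}=(1-\rho^2)/(1+\rho^2)$, corresponds to adjusting for all other SNPs. The values increase strictly to one. Table 1 evaluates the formula.

| Valid proportion $\nu$ | $\eta^{(\ell)}$ | Minimax exponent |
|---|---|---|
| $(0,1/2)$ | 0.105 | 0.0475 |
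| $(1/2,2/3)$ | 0.139 | 0.0612 |
| $(2/3,3/4)$ | 0.208 | 0.0860 |
| $(8/9,9/10)$ | 0.483 | 0.1628 |
| $(18/19,19/20)$ | 0.783 | 0.2196 |

*Table 1. Autoregressive LD with $\rho=0.9$ and $s^2=1+\lambda^2C_\beta^2$. Without LD the exponent is $0.25$ for every $\nu$.*

## 5 Discussion

Under known, well-conditioned, short-range LD, the sharpest peak still identifies the causal effect at a polynomial rate. The exponent depends on LD only through the regression of valid SNPs on invalid ones.

Our results determine exponents. They do not determine subpolynomial factors or the behavior at the jumps of the profile. The constants in Theorem 1 grow quickly with $M$, and we make no claim about performance at moderate $p$. Two questions remain open: the effect of estimating $R$ from a reference panel, and the exact exponent under diffuse LD.

## Supplement: Proofs

### A. Localization

**Lemma 1.** *Assume Condition 1 and let $\epsilon'>0$. For all large $M$, uniformly in $p$, $U$ and $j\in U$, the vector $a=a^{j,S}$ with $S=\{k\in U:|k-j|\le M\}$ satisfies $a^\top\Omega a\le1/\eta_j(U)+\epsilon'$.*

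*Proof.* We approximate an inverse by a polynomial, as in Demko et al. (1984). Put
$$\tilde R=(\Omega_{UU})^{-1}=R_{UU}-R_{U,U^c}(R_{U^c,U^c})^{-1}R_{U^c,U}.$$
The minimizer in (3) is $a^*=\tilde Re_j/\eta_j(U)$, extended by zeros.

Given $\xi>0$, choose a polynomial $Q$ with $|Q(x)-1/x|\le\xi/\Lambda^2$ on $[1/\Lambda,\Lambda]$. Replacing $(R_{U^c,U^c})^{-1}$ by $Q(R_{U^c,U^c})$ changes $\tilde R$ by at most $\xi$ in norm. Next replace $R$ throughout by $R^{(d)}$, which keeps only the entries with $|k-l|\le d$. Since $\|R-R^{(d)}\|\le\psi(d)$, this causes a further change of at most $\xi$ for some $d=d(\xi,\Lambda,\psi)$.

The resulting matrix vanishes at pairs of SNPs more than $d(\deg Q+2)$ apart. For $M\ge d(\deg Q+2)$, truncating $a^*$ to $S$ therefore changes it by at most $2\xi\Lambda$ in norm. The truncated vector is feasible in (3) for $S$. Rounding the minimizer for $S$ changes it by at most $(2M)^{-1/2}$. Thus
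$$(a^\top\Omega a)^{1/2}\le\eta_j(U)^{-1/2}+\Lambda^{1/2}\{2\xi\Lambda+(2M)^{-1/2}\}.$$
Take $\xi$ small and then $M$ large. ∎

### B. Proof of Theorem 1

Write $\delta=\beta-b$, so that $r=\delta\gamma+\pi$. By (2),
$$|\mathbb Ee^{it^\top r}|\le e^{-s^2t_k^2/2}\qquad\text{for every }k\notin\mathcal V. \tag{S1}$$

*Step 1: fluctuations.* For fixed $b$, the vector $(X,Z)$ is Gaussian and its covariance has norm at most $C$. Each of $\widehat N$, $\widehat D$ and $\widehat H$ has the form $F=p^{-1}\sum_jF_j$, where $F_j$ depends only on coordinates within distance $M$ of $j$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}F\le C\,\mathbb E\|\nabla F\|^2\le Cp^{-2}\sum_j\mathbb E\|\nabla F_j\|^2 .$$
Every frequency $t=Ta+we_j$ in $\widehat N$ or $\widehat D$ satisfies $t^\top\Omega t\le(T\eta^{-1/2}+\Lambda^{1/2})^2$. Hence $\|t\|\le C\sqrt{\log p}$ and $|E(t)|\le p^{u+o(1)}$, so $\|\nabla F_j\|\le(1+X_j^2)p^{u+o(1)}$. By Condition 2, both variances are at most $p^{2u-1+o(1)}$. In the same way, $\operatorname{Var}\widehat H\le p^{-1+o(1)}$.

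The grids have $O(L^5)$ points in total. By Chebyshev's inequality, with probability tending to one uniformly over $\Theta$,
$$|\widehat N-\mathbb E\widehat N|+|\widehat D-\mathbb E\widehat D|\le p^{u-1/2+1/(4M)},\qquad|\widehat H-\mathbb E\widehat H|\le p^{-1/4}$$
at all grid points. We work on this event.

*Step 2: bias.* By (6), each valid $j$ contributes exactly zero to $\mathbb E(\widehat N-\delta\widehat D)$. For invalid $j$, every frequency in the $j$-th summand has $t_j\ge T$. By (5) and (S1),
$$|\mathbb E(\widehat N-\delta\widehat D)|\le\frac Cp\sum_j(|\gamma_j|+\gamma_j^2)\,e^{-s^2T^2/2}\le CL\,p^{-us^2\eta/v(b)}.$$
Consequently, for large $p$, every grid point with $\widehat D\ge L^{-2}/2$ satisfies
$$|b+\widehat N/\widehat D-\beta|\le p^{1/(2M)}\max\{p^{u-1/2},\,p^{-us^2\eta/v(b)}\}. \tag{S2}$$
We have not used (7) so far.

*Step 3: the pilot.* Let $\phi(x)=\int_1^2\{1-\cos(wx)\}\,dw$. Then $c\min(x^2,1)\le\phi(x)\le2x^2$. By (S1) and Step 1, uniformly on the grid,
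$$\widehat H(b)=\frac{|\mathcal V|}p-\frac1p\sum_{j\in\mathcal V}\phi(T_0\delta\gamma_j)+o(L^{-8}),$$
because $e^{-s^2T_0^2/2}$ is smaller than every negative power of $L$.

At the grid point nearest to $\beta$, the subtracted sum is at most $2T_0^2L^{-10}L^{1/2}$. For $|\delta|\ge L^{-3}$, use the monotonicity of $\min(x^2,1)$ in $|x|$, the bound $\min(x^2,1)\ge x^2-x^4$, and (7). The sum is then at least
$$c(T_0^2L^{-8}-T_0^4L^{-11})\ge cT_0^2L^{-8}/2 .$$
Hence $|\tilde b-\beta|<L^{-3}$ for large $p$.

*Step 4: the denominator.* Take $\epsilon'$ small and $M$ large, and let $\eta'$ be the largest grid value not exceeding $\eta_0-\epsilon'$. We may assume $\eta'\ge1/(2\Lambda)$. Since $1/\eta_0+\epsilon'\le1/\eta'$, Lemma 1 shows that every $j$ counted in (7) has a vector in $\mathcal A_j(\eta')$ supported on $\mathcal V$.

Consider $\mathbb E\widehat D(b,\eta',u)$ for $|\delta|\le L^{-3}$. A pair $(j,a)$ with $\operatorname{supp}(a)\subseteq\mathcal V$ contributes $1/p$ times
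$$\gamma_j^2\int_0^1\cos\{\delta(Ta+we_j)^\top\gamma\}\,dw\ \ge\ \gamma_j^2-CL^{-5}\gamma_j^2\sum_{|k-j|\le M}\gamma_k^2 .$$
For any other pair, the frequency has absolute value at least $T/M$ at some invalid coordinate, because of the rounding. By (S1), that pair contributes at most $p^{-1}\gamma_j^2p^{-c}$ in absolute value. Condition 2 and (7) now give $\mathbb E\widehat D\ge L^{-2}-CL^{-4}$.

As $u\le1/2-1/(2M)$, the fluctuation of $\widehat D$ is at most $p^{-1/(4M)}$. Thus $\hat\eta$ exists and $\hat\eta\ge\eta'$.

*Step 5: the choice of $u$.* Let $u_0$ be the smallest grid value that is at least $1/2-\alpha(\eta',\beta)$. It exists for large $M$. For $u\ge u_0$ we have $us^2\eta'/v(\beta)\ge1/2-u$. Since $v(\tilde b)=v(\beta)+O(L^{-3})$, inequality (S2) gives $\beta\in J_u$ for all $u\ge u_0$. The output of Step 3 of the algorithm therefore lies in $J_{u_0}$, and
$$|\hat\beta-\beta|\le2p^{u_0-1/2+1/M}\le2p^{-\alpha(\eta',\beta)+2/M}.$$
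Finally, $\alpha$ is Lipschitz in $\eta$ with constant $s^2/2$, and $\eta_0-\eta'\le\epsilon'+1/M$. The theorem follows. ∎

### C. Proof of Theorem 2

We first construct two laws for one SNP, in the coordinates $(\gamma,r)$ with $r=\theta-\beta_0\gamma$. From here on, a hat denotes the Fourier transform.

Let $h$ be a probability density whose transform is smooth and supported in $[-1,1]$. For example, normalize the square of the inverse transform of a smooth even function supported in $[-1/2,1/2]$. Let $g$ be the density on $\mathbb R^2$ proportional to $(1+\|x\|^2)^{-4}$. Both have finite fourth moments. Integration by parts gives, whenever the right side is finite,
$$|f(x)|\le C\,g(x)\int_{\mathbb R^2}\max_{|k|\le8}|\partial^k\hat f|. \tag{S3}$$

**Lemma 2.** *Fix $q\in(0,1)$. Let $T\ge1$ and $|\delta|\le\exp(-s^2T^2/2-C_0T)$, where $C_0$ is a large constant. There are laws $F_0,F_1$ of $(\gamma,r)$ with the following properties.*

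*(i) With probability $1-q$, $\gamma$ has density $h$, and $r=0$ under $F_0$ while $r=\delta\gamma$ under $F_1$. With probability $q$, $(\gamma,r)$ is a draw from a density bounded by $2g$, with an independent $N(0,s^2)$ variable added to $r$.*

*(ii) Let $\zeta$ be independent noise in $\mathbb R^2$ with a density, finite eighth moment, $\mathbb E\|\zeta\|^2\le C$, and characteristic function $\varphi$. The densities $f_0,f_1$ of $(\gamma,r)+\zeta$ satisfy $\chi^2(f_0,f_1):=\int(f_0-f_1)^2/f_1\le C\delta^2\mathcal I^2$, where*
$$\mathcal I=\int_{|t_2|\ge T,\ |t_1|\le1+|\delta t_2|}(1+|t_2|)\max_{|k|\le8}|\partial^k\varphi(t)|\,dt .$$

*Proof.* The characteristic functions of the two valid components differ by $\Gamma(t)=\hat h(t_1+\delta t_2)-\hat h(t_1)$. This function and its derivatives up to order eight are bounded by $C|\delta|(1+|t_2|)$. They vanish unless $|t_1|\le1+|\delta t_2|$.

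Let $\kappa$ be a smooth even cutoff, equal to one on $[-T,T]$ and zero outside $[-T-1,T+1]$, with derivatives bounded independently of $T$. Let $g_1$ be the function with transform
$$\hat g_1(t)=\frac{1-q}{q}\,\Gamma(t)\,\kappa(t_2)\,e^{s^2t_2^2/2}.$$
It is real and has integral zero. By (S3), $|g_1|\le|\delta|e^{s^2T^2/2+CT}g\le g$. For the second component in (i), use the density $g+g_1$ under $F_0$ and $g$ under $F_1$. Then
$$\hat f_1-\hat f_0=(1-q)\,\Gamma\,(1-\kappa)\,\varphi ,$$
so $|f_1-f_0|\le C|\delta|\,\mathcal I\,g$ by (S3).

Also $f_1\ge cg$. Indeed, the noise added to the draw from $g$ has bounded norm with probability at least $1/2$, and bounded shifts change $g$ by at most a constant factor. This proves (ii). ∎

*Gaussian noise.* Suppose that $\gamma$ and $\theta$ are observed with independent Gaussian errors of variances $\lambda^2\omega^2$ and $\omega^2$, where $\omega$ is bounded away from zero and infinity. In the coordinates $(\gamma,r)$,
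$$\varphi(t)=\exp\big[-\omega^2\{\lambda^2(t_1-\beta_0t_2)^2+t_2^2\}/2\big].$$
Take $T^2=\log p/\{s^2+v(\beta_0)\omega^2\}$ and $\bar\alpha=\alpha(\omega^{-2},\beta_0)$. Then $e^{s^2T^2/2}=p^{\bar\alpha}$ and $e^{-v(\beta_0)\omega^2T^2}=p^{2\bar\alpha-1}$.

Let $|\delta|\le2p^{-\bar\alpha-\epsilon/2}$, so that Lemma 2 applies for large $p$. On the region defining $\mathcal I$, the expression in braces is at least $v(\beta_0)t_2^2-C|t_2|-C|\delta|t_2^2$. Derivatives of $\varphi$ add only polynomial factors. Hence $\mathcal I\le\exp\{-v(\beta_0)\omega^2T^2/2+O(T)\}$, and
$$p\,\chi^2(f_0,f_1)\le p^{-\epsilon+o(1)}\to0. \tag{S4}$$
By Pinsker's inequality, the laws of up to $p$ independent copies are $o(1)$ apart in total variation.

*The priors.* Let $\beta_1=\beta_0+\delta$ with $\delta=\pm2\Delta_p$, choosing the sign so that $|\beta_1|\le C_\beta$. Put $q=\epsilon/2$. The value of $\omega$ is chosen below. Under hypothesis $l\in\{0,1\}$, set $\beta=\beta_l$ and draw the SNPs in $U$ independently from $F_l$. Under both hypotheses, draw $\gamma_k\sim N(0,\lambda^2K)$ and $\theta_k\sim N(0,K)$ independently for $k\notin U$, where $K>s^2$ is a constant.

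The SNPs drawn from the first component of $F_l$ are valid for $\beta_l$. Every other $\theta_j$ contains an independent $N(0,s^2)$ summand. Each prior is therefore a mixture of models (1)–(2) with $\mathcal V\subseteq U$. Since $\mathbb E\gamma_j^4\le C$ and $h$ has no atom at zero, the inequalities of Markov and Chebyshev show that both priors give $\Theta_U$ probability $1-o(1)$.

Integrate out the SNPs outside $U$. The noise covariances of $X$ and $Y$ become $\lambda^2P^{-1}$ and $P^{-1}$, where $P^{-1}=\Omega+K\sum_{k\notin U}e_ke_k^\top$. We have $\|P\|\le\Lambda$. For $j\in U$, the Woodbury identity and Condition 1(a) give
$$P_{jj}=1-R_{j,U^c}(R_{U^c,U^c}+K^{-1}I)^{-1}R_{U^c,j}\le\eta_0+\Lambda/K .$$

*Reduction to independent noise.* We use Corollary 1.5 of Marcus et al. (2015). It states that if $\sum_jx_jx_j^*=I$ and $\|x_j\|^2\le d$ for all $j$, then for every positive integer $n$ the indices can be split into $n$ classes, each with $\|\sum x_jx_j^*\|\le(n^{-1/2}+d^{1/2})^2$.

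Write $P_{UU}/\Lambda$ as the Gram matrix of vectors $x_j$. Then $\sum_jx_jx_j^\top\preceq I$, and adding sufficiently short vectors gives equality. We obtain a partition $U_1,\dots,U_n$ of $U$ with
$$\|P_{U_kU_k}\|\le\big\{(\Lambda/n)^{1/2}+(\eta_0+\Lambda/K)^{1/2}\big\}^2=:\omega^{-2}.$$
Choose the constants $K$ and $n$ so large that $\alpha(\omega^{-2},\beta_0)\le\alpha(\eta_0,\beta_0)+\epsilon/2$. Then (S4) applies to our $\delta$.

Pass from the first prior to the second by changing $F_0$ to $F_1$ on one class $A=U_k$ at a time. In one such step, the effects $(\gamma_j,\theta_j)$ for $j\in U\setminus A$ have the same law on both sides and are independent of those in $A$. Revealing them can only increase total variation.

After these effects are subtracted from $(X,Y)$, the statistics $(P_{AA})^{-1}(PX)_A$ and $(P_{AA})^{-1}(PY)_A$ are sufficient. They equal $\gamma_A$ and $\theta_A$ plus independent Gaussian errors with covariances $\lambda^2(P_{AA})^{-1}$ and $(P_{AA})^{-1}$. Since $(P_{AA})^{-1}\succeq\omega^2I$, they can be generated by adding further noise to $|A|$ independent observations of the kind in (S4). Each of the $n$ steps thus changes the law of the data by $o(1)$ in total variation.

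The two error probabilities of any test between the priors therefore sum to at least $1-o(1)$. An estimator with error below $\Delta_p$ identifies the correct one of $\beta_0$ and $\beta_1$, and the theorem follows. ∎

### D. Proofs of the corollaries

*Corollary 1.* Fix $0<\epsilon<\min(\nu,1-\nu)$ and a configuration in $\Theta_\nu$. Let $V'=\{j\in\mathcal V:\eta_j(\mathcal V)<\eta_R(\nu-\epsilon)\}$. By (3), $\eta_j(V')<\eta_R(\nu-\epsilon)$ for every $j\in V'$, so $|V'|<(\nu-\epsilon)p$. At least $\epsilon p$ valid SNPs outside $V'$ then have $\gamma_j^2\ge1/L$. Hence $\Theta_\nu\subseteq\Theta(\eta_R(\nu-\epsilon))$ for large $p$. Theorem 1 applies, and $\alpha(\eta,\beta)\ge\alpha(\eta,C_\beta)$.

Conversely, let $U$ attain $\eta_R(\nu+\epsilon)$. Then $\Theta_U\subseteq\Theta_\nu$, and Theorem 2 applies with $\beta_0=C_\beta$. Letting $\epsilon\downarrow0$ and using continuity gives the result. ∎

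*Corollary 2.* Condition 1 holds with $\Lambda=(1+|\rho|)/(1-|\rho|)$. Suppose the nearest SNPs outside $U$ lie at distances $d_1$ and $d_2$ on the two sides of $j$. The Markov property gives
$$\frac1{\eta_j(U)}=\frac1{1-\rho^{2d_1}}+\frac1{1-\rho^{2d_2}}-1,$$
with an infinite distance if one side has no such SNP. The right side is decreasing and convex in each distance. So the largest $\eta_j$ in an interior run of $\ell$ consecutive members of $U$ is at its middle, and equals $\eta^{(\ell)}$.

A set with no run of length $\ell$ has at most $p-\lfloor p/\ell\rfloor$ elements, which is below $\nu p$ for large $p$. Hence $\eta_R(\nu)\ge\eta^{(\ell)}$. Conversely, remove the index $p$ and all indices congruent to $1$ modulo $\ell+1$. For large $p$, at least $\nu p$ indices remain, in interior runs of length at most $\ell$. Thus $\eta_R(\nu)=\eta^{(\ell)}$ eventually, for each $\nu$ in the stated interval. The proof of Corollary 1 uses convergence only near $\nu$, so it applies. ∎

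### E. Proof of Theorem 3

*The matrix.* Let $m=\lceil(\log p)^{3/2}\rceil$ and $c_m=(1-1/m)^{1/2}$. Form $\lfloor p/(m+1)\rfloor$ blocks, each with a hub indexed by $0$ and $m$ leaves. Leftover SNPs are uncorrelated with all others and have $\gamma_j=\pi_j=0$. Each block has correlation matrix $G^\top G$, where
$$G=\begin{pmatrix}1&m^{-1/2}\mathbf 1^\top\\0&c_mI\end{pmatrix}.$$
Since $\|G\|\le2$ and $\|G^{-1}\|\le3$, Condition 1(a) holds with $\Lambda=9$. Direct calculation shows that a valid hub with $k$ invalid leaves has residual variance $\{1+k/(m-1)\}^{-1}$.

Set $\gamma=0$ on the leaves and multiply the data of a block by $G$. Apart from pure noise, we observe
$$x_0=\gamma_0+\lambda\xi',\qquad y_0=\theta_0+m^{-1/2}\sum_{k=1}^m\theta_k+\xi_0,\qquad y_k=c_m\theta_k+\xi_k\quad(1\le k\le m),$$
with independent standard normal errors.

*The leaves.* Under both hypotheses, draw $\vartheta_k=c_m\theta_k$ independently, equal to zero with probability $1/2$ and $N(0,\sigma^2)$ otherwise. For $\sigma\ge s$, this is a mixture of models (2). Put $\tau=\sigma^2/(1+\sigma^2)$ and $w(y)=\mathbb P(\vartheta_k\ne0\mid y_k=y)$. Then
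$$\operatorname{Var}(\vartheta_k\mid y_k=y)=\tau w(y)+\tau^2y^2w(y)\{1-w(y)\}.$$
The first term has mean $1/2-O(\sigma^{-2})$. The second has mean at least $c/\sigma$, as one sees by integrating over $1\le y\le2$. Fix $\sigma$ so large that the total mean is $1/2+3d$ with $d>0$. Since $1-w(y)\le Ce^{-\tau y^2/2}$, every posterior central moment is bounded uniformly in $y$.

Since $m\gg\log p$, Hoeffding's inequality shows that, with probability tending to one, every block has at most $(1/2+d)(m-1)$ invalid leaves and satisfies
$$\frac1m\sum_k\operatorname{Var}(\vartheta_k\mid y_k)\ge\frac12+\frac{5d}2. \tag{S5}$$
Put $\eta_0=(3/2+d)^{-1}$ and $\omega^2=3/2+2d$, so that $\omega^{-2}<\eta_0$.

*The hubs.* Put $\epsilon_0=\{\alpha(\eta_0,0)-\alpha(\omega^{-2},0)\}/3>0$. Draw the hubs from the laws of Lemma 2 with
$$\beta_0=0,\qquad q=\tfrac12,\qquad T^2=\frac{\log p}{s^2+\omega^2},\qquad \delta=p^{-\alpha(\omega^{-2},0)-\epsilon_0}.$$
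With probability tending to one, Condition 2 holds and the sum in (7) is of order $1/m\gg L^{-2}$. Both priors thus concentrate on $\Theta(\eta_0)$.

Condition on the leaf observations, whose law is the same under both priors, and assume (S5). After subtracting a known constant from $y_0$, the hub is observed with noise
$$\zeta=\Big(\lambda\xi',\ \xi_0+(m-1)^{-1/2}\sum_k\varepsilon_k\Big),\qquad\varepsilon_k=\vartheta_k-\mathbb E[\vartheta_k\mid y_k].$$
The $\varepsilon_k$ are conditionally independent and centered, with bounded moments. Taylor expansion gives $|\mathbb Ee^{ix\varepsilon_k}|\le\exp\{-\operatorname{Var}(\varepsilon_k)x^2/2+C|x|^3\}$. Since $T/\sqrt m\to0$, (S5) bounds the product of any $m-8$ or more of these factors, at $x=t_2/\sqrt{m-1}$, by $\exp\{-(1/2+2d)t_2^2/2\}$ for $|t_2|\le2\omega T$.

A derivative of $\varphi$ of order at most eight has $O(m^8)$ terms, each with at most eight differentiated factors. It is therefore bounded by $Cm^8(1+|t_2|)^8e^{-\omega^2t_2^2/2}$ for $|t_2|\le2\omega T$, and by $Cm^8(1+|t_2|)^8e^{-t_2^2/2}$ everywhere. Hence $\mathcal I\le p^{o(1)}e^{-\omega^2T^2/2}$.

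By Lemma 2, each block has $\chi^2$-divergence at most $p^{-1-2\epsilon_0+o(1)}$. The blocks are conditionally independent, so the two laws of the data are $o(1)$ apart in total variation. Every estimator then has error at least $\delta/2$ with probability $1/2-o(1)$ under one of the priors. Finally,
$$\delta/2=p^{-\alpha(\eta_0,0)+2\epsilon_0}/2\ \ge\ p^{-\alpha(\eta_0,\beta)+\epsilon_0}$$
for $\beta\in\{0,\delta\}$ and large $p$. ∎
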